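\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\PPPfin}{\mathcal{P}^{\mathrm{fin}}}
\newcommand{\bbbr}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fan}{Ky Fan's inequality}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Randomized defensive forecasting:\\how much randomness is needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A theorem of Vovk says that Forecaster can neutralize an arbitrary Sceptic
  by randomizing, on each round, between at most $m$ nearby forecasts,
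  where $m$ is the number of outcomes.
  After $n$ rounds this leaves up to $m^n$ possible forecast sequences.
  We prove a more general theorem in which Reality may learn
  any part of the result of the randomization.
  When she learns everything, it gives Vovk's theorem.
  When she learns nothing, it replaces $m^n$ by $1+n(m-1)$,
  which is optimal for every $n$.
  We then allow Forecaster only $b_n$ private tosses of a fair coin
  during the first $n$ rounds.
  He can pass every test almost surely on every outcome sequence
  if and only if $\sum_n 2^{-b_n}<\infty$.
  When the series diverges, the minimax expected logarithm
  of Sceptic's largest capital by round $n$
  is asymptotic to $(\ln m)\sum_{i\le n}2^{-b_i}$.
\end{abstract}

\section{Introduction}

Oakes \cite{oakes} gave a statistical test
that every deterministic forecaster fails on some sequence of outcomes.
One way around his example is to admit only tests
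that are (semi)continuous in the forecasts \cite{levin,kakade,vts}.
Another is to randomize, as Foster and Vohra \cite{fv} did for calibration
and Sandroni \cite{sandroni} and Vovk and Shafer \cite{vs} did for general tests.
Our starting point is Theorem~2 of Vovk \cite{vovk},
which derives the second approach from the first
and limits the randomization on each round:
if there are $m$ outcomes, it is enough to draw the forecast
from $m$ candidates, as close to each other as we wish.

Olszewski and Sandroni \cite{os} and Shmaya \cite{shmaya}
enlarged the class of tests that can be passed.
Foster and Hart \cite{fh} developed almost deterministic forecasting
in convex subsets of Euclidean space,
and efficient algorithms for the one-round problem are now available \cite{evi,fp}.
V'yugin \cite{vyugin} showed that the spacing of the candidate forecasts
cannot stay bounded away from zero.
These results do not limit the total amount of randomness consumed.
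For a horizon $N$ fixed in advance, such a limit follows
from Sandroni's theorem by standard sampling \cite{althofer,ly}:
a uniform choice among $O(\gamma^{-2}N\ln m)$ deterministic forecasters
adds at most $\gamma$ to the probability of rejection.
So we claim no novelty for the logarithmic order of the number of random bits
at a fixed horizon.
(For similar questions about online algorithms, see \cite{cm}.)
Our aim is to obtain exact answers, without a horizon
and without giving up the closeness of the candidates.

There are three theorems, all new as far as we know.
Theorem~\ref{thm:histories} contains Theorem~2 of \cite{vovk} as a special case.
It shows that the number of possible forecast sequences
need only grow by $m-1$ per round, instead of being multiplied by $m$,
and this is best possible.
Theorem~\ref{thm:rate} finds, with the exact leading constant,
how much Sceptic can gain when Forecaster has a given budget of coin tosses.
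Theorem~\ref{thm:threshold} characterizes the budgets
with which every test can be passed;
its negative half has the longest proof.

The savings across rounds rely on Reality not being told
which candidate was drawn.
This is automatic when the outcome sequence is arbitrary but fixed,
as in \cite{sandroni,os,shmaya}.
Section~\ref{sec:histories} treats compact outcome spaces,
and Section~\ref{sec:coins} finite ones.

\section{Defensive forecasting with few histories}\label{sec:histories}

The outcome space $\Omega$ is a nonempty compact Hausdorff space.
The set $\PPP(\Omega)$ of Baire probability measures on $\Omega$
carries the weak$^*$ topology,
in which it is a compact convex subset of $C(\Omega)'$.
For a set $X$, we write $\PPPfin(X)$
for the finitely supported probability measures on $X$,
and $\D(P)$ for the support of $P\in\PPPfin(X)$.
When $\Omega$ is finite, $m:=\lvert\Omega\rvert$.

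A \emph{bet} is a function $S:\Omega\times\PPP(\Omega)\to\bbbr$
such that, for each $p$, the function $S(\cdot,p)$ is continuous
and $\int S(\omega,p)\,p(\dd\omega)\le0$.
Nothing is assumed about the dependence on $p$.
The \emph{rank} of a finite family of bets $S_j$
is the least $r\ge0$ for which we can write
\begin{equation}\label{eq:rank}
  S_j(\omega,p)
  =
  G_j(\omega,p)+c_{j0}(p)+\sum_{k=1}^r c_{jk}(p)\,\phi_k(\omega)
\end{equation}
with $G_j$ jointly continuous, $\phi_k\in C(\Omega)$,
and arbitrary real functions $c_{jk}$.
The rank is $\infty$ if there is no such $r$.
Thus it counts the directions in which the bets are discontinuous.
For finite $\Omega$ it is at most $m-1$:
let the $\phi_k$ be the indicators of all outcomes but one.
Multiplying the $S_j$ by nonnegative constants does not increase the rank.

A \emph{history} is a finite sequence $h$ of forecasts,
i.e., of elements of $\PPP(\Omega)$.
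The following perfect-information game maintains
a finitely supported probability measure $Q_n$ on the histories of length $n$.

\bigskip
\noindent\textsc{Disclosure game}

\smallskip
\noindent\textbf{Players:} Sceptic, Forecaster, Reality, Random Number Generator

\smallskip
\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$Q_0$ is concentrated on the empty history; $\K_0:=1$; $\F_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Sceptic chooses a bet $S_n^h$ for each $h\in\D(Q_{n-1})$.\\
\>\>Forecaster chooses $P_n^h\in\PPPfin(\PPP(\Omega))$ for each $h\in\D(Q_{n-1})$.\\
\>\>$R_n(h,p):=Q_{n-1}(h)\,P_n^h(p)$.\\
\>\>Reality chooses $\omega_n\in\Omega$ and a partition $\Pi_n$ of $\D(R_n)$.\\
\>\>Forecaster chooses $f_n:\Pi_n\to\bbbr$ with $\sum_{C\in\Pi_n}R_n(C)f_n(C)\le0$.\\
\>\>Random Number Generator chooses $C_n\in\Pi_n$.\\
\>\>$Q_n:=R_n(\,\cdot\mid C_n)$.\\
\>\>$\K_n(h,p):=\K_{n-1}(h)+S_n^h(\omega_n,p)$ for $(h,p)\in\D(R_n)$.\\
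\>\>$\F_n:=\F_{n-1}+f_n(C_n)$.
\end{tabbing}
\noindent\textbf{Restriction on Sceptic:}
$\K_{n-1}(h)+S_n^h\ge0$ everywhere, for each $h$.

\smallskip
\noindent\textbf{Restriction on Forecaster:}
$\F_{n-1}+f_n\ge0$ everywhere.

\bigskip
One should imagine a true history $h$,
extended on round $n$ by a forecast drawn from $P_n^h$.
Sceptic may know it, and so he submits one bet for each possibility.
(In applications of defensive forecasting
his strategy is known, and it supplies this list.)
Reality sees all the moves, but about the true history
she learns only the answers $C_n$ to her questions $\Pi_n$.
The measure $Q_n$ describes what remains hidden from her.
Forecaster gambles on the answers,
and a large $\F_n$ is evidence that they were not drawn honestly.

\begin{theorem}\label{thm:histories}
  Let $\epsilon>0$, and let $\AAA_1,\AAA_2,\ldots$ be open covers of $\PPP(\Omega)$.
  Forecaster can play the disclosure game so that, for all $n$:
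  \begin{itemize}
  \item
    $\int\K_n\,\dd Q_n\le(1+\epsilon)\F_n$;
  \item
    a single element of $\AAA_n$ contains all the sets $\D(P_n^h)$, $h\in\D(Q_{n-1})$;
  \item
    $\lvert\D(R_n)\rvert\le\lvert\D(Q_{n-1})\rvert+r_n$,
    where $r_n$ is the rank of the family $(S_n^h)_h$.
  \end{itemize}
\end{theorem}

Suppose Reality always chooses the partition into singletons.
Then each $Q_n$ is a point mass,
and we have the randomized game of \cite{vovk}.
The three items say that $\K_n\le(1+\epsilon)\F_n$,
that $\D(P_n)$ is contained in an element of $\AAA_n$,
and that $\lvert\D(P_n)\rvert\le1+r_n$.
This is Theorem~2 of \cite{vovk},
with its bound $\lvert\Omega\rvert$ replaced by $1+r_n$,
which can be finite even when $\Omega$ is infinite.

At the other extreme Reality is \emph{silent}:
each $\Pi_n$ has one element.
Then $\F_n\le1$, and $Q_n=R_n$ is the distribution
of the first $n$ forecasts.

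\begin{corollary}\label{cor:silent}
  If $\Omega$ is finite and Reality is silent,
  the strategy of Theorem~\ref{thm:histories} achieves, for all $n$,
  \[
    \int\K_n\,\dd Q_n\le1+\epsilon
    \qquad\text{and}\qquad
    \lvert\D(Q_n)\rvert\le1+n(m-1).
  \]
\end{corollary}

The proof of Theorem~\ref{thm:histories} rests on two lemmas.
The first is the one-round core of Vovk's proof.
We include his smoothing argument for completeness,
using the following special case of a result in \cite{fan}.

\begin{fan}
  Let $X$ be a nonempty compact convex subset
  of a Hausdorff topological vector space.
  Suppose $\Phi:X\times X\to\bbbr$ is continuous in its first argument,
  is affine in its second, and satisfies $\Phi(q,q)\le\delta$ for all $q$.
  Then there is $q^*$ such that $\Phi(q^*,q')\le\delta$ for all $q'$.
\end{fan}

\begin{lemma}[\cite{vovk}]\label{lem:one}
  Let $S$ be a bet, $\AAA$ an open cover of $\PPP(\Omega)$, and $\delta>0$.
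  There is $P\in\PPPfin(\PPP(\Omega))$, supported in an element of $\AAA$,
  with $\int S(\omega,p)\,P(\dd p)\le\delta$ for all $\omega$.
\end{lemma}

\begin{proof}
  Since $\PPP(\Omega)$ is compact Hausdorff, it has an open cover $\BBB$
  such that, for each $q$, the union of the elements of $\BBB$ containing $q$
  is contained in an element of $\AAA$
  (\cite{engelking}, Theorem 5.1.12).
  For each $p$, intersect an element of $\BBB$ containing $p$
  with $\{q:\int S(\omega,p)\,q(\dd\omega)<\delta\}$.
  This gives an open neighbourhood $U_p$ of $p$.
  Take a finite subcover $(U_{p_i})$
  and a continuous partition of unity $(g_i)$ with $g_i=0$ outside $U_{p_i}$.
  Ky Fan's inequality applies to
  \[
    \Phi(q,q'):=\sum_i g_i(q)\int S(\omega,p_i)\,q'(\dd\omega)
  \]
  and produces $q^*$.
  Let $P$ give weight $g_i(q^*)$ to $p_i$.
  Taking $q'$ concentrated at $\omega$ gives the required inequality.
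  Each point of $\D(P)$ shares an element of $\BBB$ with $q^*$,
  so $\D(P)$ is contained in an element of $\AAA$.
\end{proof}

The second lemma lets Sceptic's gains on some histories
be offset by his losses on others,
so that all but $r$ histories receive a deterministic forecast.
The vertex count in its proof is the one behind
the Shapley--Folkman lemma \cite{starr}.

\begin{lemma}\label{lem:sparse}
  Let $S_1,\ldots,S_L$ be a family of bets of rank $r$,
  $\AAA$ an open cover of $\PPP(\Omega)$, and $\delta>0$.
  There are $P_1,\ldots,P_L\in\PPPfin(\PPP(\Omega))$,
  all supported in the same element of $\AAA$, such that
  \[
    \sum_{j=1}^L\lvert\D(P_j)\rvert\le L+r
    \qquad\text{and}\qquad
    \sum_{j=1}^L\int S_j(\omega,p)\,P_j(\dd p)\le\delta
    \quad\text{for all }\omega.
  \]
\end{lemma}

\begin{proof}
  If $r=\infty$, apply Lemma~\ref{lem:one} to $\sum_jS_j$ and set $P_j:=P$.
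  Otherwise fix a representation (\ref{eq:rank}).
  As $\Omega$ is compact, $p\mapsto G_j(\cdot,p)$ is continuous in the uniform norm.
  After refining $\AAA$ we may therefore assume that
  \begin{equation}\label{eq:osc}
    \lvert G_j(\omega,p)-G_j(\omega,p')\rvert\le\frac{\delta}{2L}
  \end{equation}
  for all $j$ and $\omega$ whenever $p$ and $p'$ share an element of $\AAA$.
  Let $P$ be given by Lemma~\ref{lem:one} for $\sum_jS_j$, $\AAA$, and $\delta/2$.

  Consider the arrays $x_{jp}\ge0$, where $1\le j\le L$ and $p\in\D(P)$, satisfying
  \begin{align*}
    \sum_p x_{jp}&=1 && (j=1,\ldots,L),\\
    \sum_{j,p}c_{jk}(p)\,x_{jp}&=\sum_{j,p}c_{jk}(p)\,P(p) && (k=1,\ldots,r).
  \end{align*}
  They form a bounded polytope containing the array $x^0_{jp}:=P(p)$.
  Let $x$ be a vertex at which $\sum_{j,p}c_{j0}(p)x_{jp}$
  attains its minimum over the polytope.
  There are $L+r$ equations, so $x$ has at most $L+r$ nonzero entries.
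  Set $P_j(p):=x_{jp}$.

  At $x^0$ the sum $\sum_{j,p}S_j(\omega,p)x^0_{jp}$ is at most $\delta/2$.
  When we pass to $x$, the coefficients of the $\phi_k(\omega)$ are unchanged,
  the contribution of the $c_{j0}$ does not increase,
  and that of the $G_j$ increases by at most $\delta/2$, by (\ref{eq:osc}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:histories}]
  On round $n$ Forecaster obtains the $P_n^h$ from Lemma~\ref{lem:sparse},
  applied to the bets $Q_{n-1}(h)S_n^h$, the cover $\AAA_n$,
  and $\delta:=\epsilon2^{-n}$.
  This gives the second and third items and, whatever $\omega_n$ is,
  \begin{equation}\label{eq:drift}
    \int\K_n\,\dd R_n\le\int\K_{n-1}\,\dd Q_{n-1}+\epsilon2^{-n}.
  \end{equation}
  With his other move he maintains the identity
  \begin{equation}\label{eq:invariant}
    (1+\epsilon)\F_n=\int\K_n\,\dd Q_n+\epsilon2^{-n},
  \end{equation}
  which holds for $n=0$ and implies the first item.
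  Namely, he plays
  \[
    f_n(C):=\frac{1}{1+\epsilon}
    \left(\int\K_n\,\dd R_n(\,\cdot\mid C)+\epsilon2^{-n}\right)-\F_{n-1}.
  \]
  Then $\F_{n-1}+f_n\ge0$ because $\K_n\ge0$.
  Finally, (\ref{eq:invariant}) for $n-1$ and (\ref{eq:drift}) give
  \[
    (1+\epsilon)\sum_{C\in\Pi_n}R_n(C)f_n(C)
    =
    \int\K_n\,\dd R_n-\int\K_{n-1}\,\dd Q_{n-1}-\epsilon2^{-n}
    \le0,
  \]
  so the move is legal.
\end{proof}

The count in Corollary~\ref{cor:silent} cannot be lowered even by one.
For finite $\Omega$, let $\alpha(p)$ be an outcome of least $p$-probability,
with ties broken by a fixed rule.
The \emph{all-in strategy} for Sceptic responds to current capital $\K$ with
\begin{equation}\label{eq:allin}
  S(\omega,p):=\K\cdot\bigl(m\,\mathbf{1}\{\omega=\alpha(p)\}-1\bigr),
\end{equation}
which is a bet because $p(\alpha(p))\le1/m$.

\begin{proposition}\label{prop:sharp}
  Let $2\le m<\infty$ and $0<\epsilon<1/(m-1)$,
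  and let Sceptic use the all-in strategy.
  Reality has a silent strategy against which
  a Forecaster who keeps $\int\K_i\,\dd Q_i\le1+\epsilon$ for all $i\le n$
  must have $\lvert\D(Q_n)\rvert\ge1+n(m-1)$.
\end{proposition}

\begin{proof}
  Reality chooses $\omega_i$ to maximize $\kappa_i:=\int\K_i\,\dd Q_i$.
  Suppose $\kappa_{i-1}\ge1$, as is the case for $i=1$.
  Let $k$ be the number of values that $\alpha(p)$ takes
  on the $(h,p)\in\D(Q_i)$ with $\K_{i-1}(h)>0$.
  The values of $\kappa_i$ for the $m$ choices of $\omega_i$
  add up to $m\kappa_{i-1}$, and only $k$ of them are nonzero.
  Hence $\kappa_i\ge m/k\ge1$.
  Since $1+\epsilon<m/(m-1)$, we must have $k=m$.

  So on each round at least $m-1$ histories reach capital $0$ for the first time.
  Each of them has a continuation in $\D(Q_n)$, again with capital $0$,
  and these continuations are all different.
  As $\kappa_n\ge1$, there is also a history with positive capital.
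\end{proof}

In contrast, the strategy constructed in \cite{vovk}
can indeed produce $m^n$ histories.
It keeps $\int S_n(\omega,p)P_n(\dd p)\le\epsilon2^{-n}$
for every $\omega$ after every history.
Let Sceptic play one half of (\ref{eq:allin}), so that $\K_{n-1}\ge2^{1-n}$.
If $\lvert\D(P_n)\rvert<m$, the integral is at least $2^{-n}/(m-1)$ for some $\omega$.
For $\epsilon<1/(m-1)$, every history must therefore have $m$ continuations.

We will also want to control the record capital
$\K^*_n:=\max_{0\le i\le n}\K_i$ along a history.
For this we use a simple instance of the insurance construction
of Dawid \emph{et al.}\ \cite{insure}.
For $k=0,1,\ldots$ let $\tau_k:=\inf\{n:\K_n\ge e^k\}$, and set
\[
  \K'_n:=\sum_{k=0}^\infty\frac{\K_{\min(n,\tau_k)}}{(k+1)(k+2)}.
\]
Then $\K'_0=1$, and $\K'$ is the capital generated by the bets $S'_n:=\theta_nS_n$,
where $\theta_n\in[0,1]$, the total weight of the $k$ with $\tau_k\ge n$,
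is known before round $n$.
The terms $k=0$ and $k=\lfloor\ln\K^*_n\rfloor$ show that, for all possible moves,
\begin{equation}\label{eq:insure}
  \K'_n\ge\frac12
  \quad\text{and}\quad
  \K'_n\ge\psi(\K^*_n),
  \qquad\text{where }
  \psi(y):=\frac{y}{e\,(2+\ln y)^2}.
\end{equation}
Applying Theorem~\ref{thm:histories} to the bets $S'_n$ gives the following.

\begin{corollary}\label{cor:record}
  The first item of Theorem~\ref{thm:histories} can be replaced by
  $\int\psi(\K^*_n)\,\dd Q_n\le(1+\epsilon)\F_n$.
\end{corollary}

The function $\psi$ increases to infinity on $[1,\infty)$.
So under full disclosure $\F_n\to\infty$ whenever $\K_n$ is unbounded,
and against a silent Reality $\K_n$ is bounded almost surely.

\section{Defensive forecasting with few coin tosses}\label{sec:coins}

From now on $2\le m<\infty$.
The probabilities used in the previous section were arbitrary real numbers.
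We now give Forecaster only a fair coin and a \emph{budget},
a sequence of integers $0=b_0\le b_1\le b_2\le\cdots$
limiting the total number of tosses made by each round.
Set
\[
  B_n:=\sum_{i=1}^n2^{-b_i},
  \qquad
  B_\infty:=\sum_{i=1}^\infty2^{-b_i}.
\]
A \emph{seed} is a sequence $\sigma\in\{0,1\}^\infty$.
We write $\lambda$ for the uniform probability measure on the seeds
and $\E$ for the expectation under $\lambda$.

\bigskip
\noindent\textsc{Coin game}

\smallskip
\noindent\textbf{Players:} Sceptic, Forecaster, Reality

\smallskip
\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$\K_0(\sigma):=1$ for all seeds $\sigma$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Sceptic chooses bets $S_n^\sigma$\\
\>\>\>that depend only on the first $b_{n-1}$ bits of $\sigma$.\\
\>\>Forecaster chooses forecasts $p_n^\sigma\in\PPP(\Omega)$\\
\>\>\>that depend only on the first $b_n$ bits of $\sigma$.\\
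\>\>Reality chooses $\omega_n\in\Omega$, the same for all $\sigma$.\\
\>\>$\K_n(\sigma):=\K_{n-1}(\sigma)+S_n^\sigma(\omega_n,p_n^\sigma)$.
\end{tabbing}
\noindent\textbf{Restriction on Sceptic:}
$\K_{n-1}(\sigma)+S_n^\sigma\ge0$ everywhere, for each $\sigma$.

\smallskip
\noindent\textbf{Winner:}
Forecaster, if $\sup_n\K_n(\sigma)<\infty$ for $\lambda$-almost all $\sigma$.

\bigskip
This is again a game of perfect information.
Reality sees the whole table $\sigma\mapsto p_n^\sigma$
but does not know which seed is the true one.
Sceptic is even allowed to see the past tosses.
Our lower bounds will not use this privilege.
A \emph{test} is a strategy for Sceptic
that computes $S_n^\sigma$ by a fixed rule from
$p_1^\sigma,\omega_1,\ldots,p_{n-1}^\sigma,\omega_{n-1}$ alone.
The all-in strategy is an example.

\begin{theorem}\label{thm:rate}
  Let $\AAA_1,\AAA_2,\ldots$ be open covers of $\PPP(\Omega)$.
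  Forecaster can play the coin game so that, for all $n$:
  \begin{itemize}
  \item
    $\E\ln\K^*_n\le B_n\ln m+2\ln(B_n\ln m+5)+4$;
  \item
    a single element of $\AAA_n$ contains all the forecasts $p_n^\sigma$.
  \end{itemize}
  Conversely, if Sceptic uses the all-in test,
  Reality can force $\E\ln\K^*_n\ge B_n\ln m$ for all $n$.
\end{theorem}

A large expectation might be caused by a small set of seeds,
so this lower bound does not decide who wins.
The next theorem does.

\begin{theorem}\label{thm:threshold}
  If $B_\infty<\infty$, the strategy of Theorem~\ref{thm:rate} wins the coin game.
  If $B_\infty=\infty$, there are a test and a strategy for Reality
  that force $\K_n(\sigma)\to\infty$ for $\lambda$-almost all $\sigma$.
\end{theorem}

Once a test is fixed, a strategy for Forecaster amounts to
a \emph{forecasting rule with budget $(b_n)$}:
a rule giving $p_n$ as a function of $\omega_1,\ldots,\omega_{n-1}$
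and the first $b_n$ bits of the seed.
Playing such a rule against a strategy for Reality
produces one outcome sequence, which does not depend on the seed.
We can therefore restate Theorem~\ref{thm:threshold} without games.

\begin{corollary}
  The following are equivalent:
  \begin{itemize}
  \item
    for every test there is a forecasting rule with budget $(b_n)$
    under which, on every outcome sequence,
    the test's capital is bounded almost surely;
  \item
    $\sum_n2^{-b_n}<\infty$.
  \end{itemize}
\end{corollary}

For example, $\log_2n+(1+\gamma)\log_2\log_2n+O(1)$ tosses
in the first $n$ rounds are enough for every $\gamma>0$,
and $\log_2n+\log_2\log_2n+O(1)$ tosses are not.

For Theorem~\ref{thm:rate} we need a multiplicative counterpart
of Lemma~\ref{lem:sparse}.
It is proved by sampling, in the spirit of \cite{althofer,ly}.

\begin{lemma}\label{lem:product}
  Let $M_1,\ldots,M_L$ be positive functions on $\Omega\times\PPP(\Omega)$
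  such that each $M_j-1$ is a bet.
  For every open cover $\AAA$ of $\PPP(\Omega)$ and every $\delta>0$
  there are $p_1,\ldots,p_L$, all in the same element of $\AAA$, with
  \[
    \prod_{j=1}^LM_j(\omega,p_j)\le me^\delta
    \qquad\text{for all }\omega.
  \]
\end{lemma}

\begin{proof}
  Let $P$ be given by Lemma~\ref{lem:one} for the bet $\sum_j(M_j-1)$,
  and draw $p_1,\ldots,p_L$ independently from $P$.
  For each $\omega$ the product has expected value
  \[
    \prod_j\int M_j(\omega,p)\,P(\dd p)
    \le
    \exp\sum_j\int\bigl(M_j(\omega,p)-1\bigr)P(\dd p)
    \le e^\delta.
  \]
  Hence for some draw the sum of the $m$ products is at most $me^\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
  Form $\K'$ and $S'$ as in (\ref{eq:insure}), separately for each seed.
  On round $n$, apply Lemma~\ref{lem:product}, with $\AAA_n$ and $\delta:=2^{-n}$,
  to the $2^{b_n}$ functions $1+(S'_n)^\sigma/\K'_{n-1}(\sigma)$,
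  one for each prefix of length $b_n$.
  They are positive by (\ref{eq:insure}).
  Forecaster uses the resulting forecasts as the $p_n^\sigma$.
  Taking logarithms,
  \[
    \E\ln\K'_n-\E\ln\K'_{n-1}\le2^{-b_n}\left(\ln m+2^{-n}\right),
  \]
  and so $\E\ln\K'_n\le\beta+1$, where $\beta:=B_n\ln m$.
  The number $z:=\E\ln\K^*_n\ge0$ is finite,
  as $\K^*_n$ takes finitely many values.
  By (\ref{eq:insure}) and Jensen's inequality,
  \[
    z\le\beta+2+2\ln(2+z).
  \]
  Since $\ln(2+z)\le1+z/4$, this gives $z\le2\beta+8$.
  Substituting that bound on the right-hand side gives $z\le\beta+2\ln(\beta+5)+4$.

  For the converse, Reality fixes a seed $\sigma_0$
  and plays $\omega_n:=\alpha(p_n^{\sigma_0})$.
  Every seed that shares its first $b_i$ bits with $\sigma_0$ has $\K_i=m^i$,
  so $\lambda\{\K_i>0\}\ge2^{-b_i}$.
  It remains to note that the all-in test has
  $\ln\K^*_n=(\ln m)\sum_{i=1}^n\mathbf{1}\{\K_i>0\}$.
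\end{proof}

\begin{remark}
  If the forecasts need not be close to each other,
  multiplicative updating (cf.\ \cite{fs}) makes Lemma~\ref{lem:product} explicit,
  even with $\delta=0$.
  Let $\mu_0$ be the uniform probability measure on $\Omega$, and set
  $p_j:=\mu_{j-1}/\mu_{j-1}(\Omega)$ and
  $\mu_j(\omega):=\mu_{j-1}(\omega)M_j(\omega,p_j)$.
  The total mass never increases,
  so $\prod_jM_j(\omega,p_j)=m\mu_L(\omega)\le m$.
\end{remark}

We turn to the negative half of Theorem~\ref{thm:threshold}.
Reality can easily defeat any one seed,
but a test cannot see the seed and so does not know when to bet.
We will build a test that lets Reality split every group of seeds nearly in half,
apart from seeds that the test rejects.
By round $n$ no nonempty group can have measure below $2^{-b_n}$,
so after enough splits the whole group must have been rejected.

Fix two outcomes and call them $0$ and $1$; Reality will use no others.
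Let $\eta(p)\in\{0,1\}$ be the one with the smaller $p$-probability
($0$ in case of a tie).
The \emph{sign} $\xi(\omega,p)$ is $+1$ if $\omega=\eta(p)$ and $-1$ otherwise.
In a play of the game, each seed $\sigma$ generates the signs $\xi(\omega_n,p_n^\sigma)$.
Every forecast $p$ gives probability at most $1/2$ to $\xi(\cdot,p)=+1$,
and switching $\omega_n$ between $0$ and $1$ reverses the $n$th sign of every seed.
Call a distribution of a finite sequence of signs \emph{admissible}
if each sign is $+1$ with conditional probability at most $1/2$ given the earlier ones.

For integers $0<j<a$ and $s\ge1$,
a \emph{gate of type $(j,a,s)$} is a stretch of $2a^2s$ consecutive rounds
used as follows.
A sign sequence entering the gate drives a walk on $\{0,\ldots,a\}$,
which starts at $j$, takes the signs of these rounds as its steps,
and stops on hitting $0$ or $a$.
The sequence takes the \emph{lower exit} if the walk ends at $0$
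and the \emph{upper exit} if it ends at $a$.
Otherwise it is \emph{caught}.
We apply the same words to the seeds generating the sequence.
Reality's strategy in the next lemma is the greedy one
familiar from balancing games \cite{spencer}.

\begin{lemma}\label{lem:gate}
  Consider a gate of type $(j,a,s)$.
  \begin{enumerate}
  \item[(i)]
    Under an admissible distribution, given any signs preceding the gate,
    the probability of being caught in it is at most $2^{-s}$.
  \item[(ii)]
    If a measurable set $X$ of seeds, known when the gate begins, enters it,
    Reality can ensure that the parts of $X$ taking the upper and lower exits
    have measures at most
    $\frac{j+1}{a}\lambda(X)$ and $\frac{a-j+1}{a}\lambda(X)$, respectively.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $W$ be the current position of the walk.

  (i) Until the walk stops, $a-W$ is positive
  and makes steps $\pm1$ with nonnegative conditional mean.
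  So each step increases $(a-W)^2$ by at least $1$ in conditional mean.
  As $0\le(a-W)^2\le a^2$, the expected number of further steps
  is at most $a^2$, given any past.
  By Markov's inequality, the walk survives $2a^2$ further rounds
  with conditional probability at most $1/2$.
  Apply this $s$ times.

  (ii) Let $\Delta:=\int_X(W-j)\,\dd\lambda$, which is initially $0$.
  After Forecaster's move, the outcomes $0$ and $1$ would change $\Delta$
  by opposite amounts, of absolute value at most $\lambda(X)$.
  Reality chooses a change whose product with $\Delta$ is nonpositive.
  This preserves $\lvert\Delta\rvert\le\lambda(X)$.
  At the end of the gate, therefore,
  \[
    \int_XW\,\dd\lambda\le(j+1)\lambda(X),
    \qquad
    \int_X(a-W)\,\dd\lambda\le(a-j+1)\lambda(X).
  \]
  Both integrands are nonnegative,
  and they equal $a$ at the upper and lower exit, respectively.
\end{proof}

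\begin{lemma}\label{lem:block}
  Suppose $B_\infty=\infty$.
  For all integers $n_0\ge0$ and $s\ge1$ there are $n_1>n_0$
  and a set $Z$ of sign sequences for the rounds $n_0+1,\ldots,n_1$ such that:
  \begin{enumerate}
  \item[(i)]
    $Z$ has probability at most $2^{1-s}$ under every admissible distribution;
  \item[(ii)]
    after any play of the first $n_0$ rounds, Reality can ensure that
    the seeds whose signs belong to $Z$ have measure at least $1-2^{-s}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We connect finitely many gates, occupying disjoint sets of rounds, into a network.
  The set $Z$ will consist of the sequences caught in some gate;
  a caught sequence goes no further.

  \emph{Trees.}
  Take a complete binary tree of height $H\ge1$, with leaves at height $0$.
  At each of the $2^{H-i}$ nodes of height $i\in\{1,\ldots,H\}$
  place a gate of type $(4i^2,8i^2,s+i)$
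  whose exits lead to the two children of the node.
  Run these gates one at a time, parents before children.
  Fix an integer $d$, depending only on $s$, such that
  \[
    128\sum_{i=1}^\infty2^{-i}i^4(s+i)\le2^{d-1}.
  \]
  Then the whole tree occupies at most $2^{H+d-1}$ rounds.
  Suppose a set $X$ of seeds enters the root,
  and in each gate Reality applies Lemma~\ref{lem:gate}(ii)
  to the seeds entering that gate.
  The seeds reaching any given leaf then have measure at most
  \begin{equation}\label{eq:leaf}
    \lambda(X)\prod_{i=1}^H\frac12\left(1+\frac1{4i^2}\right)
    \le e^{\pi^2/24}\,2^{-H}\lambda(X).
  \end{equation}
  Note that $e^{\pi^2/24}<2$.

  \emph{Epochs.}
  For $k>d$, epoch $k$ consists of the rounds $2^k+1,\ldots,2^{k+1}$.
  Set
  \[
    v_k:=b_{2^{k+1}},
    \qquad
    H_k:=k-d,
    \qquad
    a_k:=3\cdot2^{\max(0,\,v_k-H_k+1)}.
  \]
  Since the budget is nondecreasing,
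  the rounds $2^{k+1}<n\le2^{k+2}$ contribute at most $2^{k+1-v_k}$ to $B_\infty$.
  Hence $\sum_k2^{k-v_k}=\infty$, and so
  \[
    \sum_{k>d}\frac1{a_k}
    =
    \frac13\sum_{k>d}\min\left(1,2^{k-d-1-v_k}\right)
    =\infty.
  \]
  Call $k>d$ \emph{usable} if
  $a_k\le k^2$, $2^k\ge n_0$, and $2k^4(s+k)\le2^{k-1}$.
  The first condition removes a convergent part of the last series,
  and the other two remove finitely many terms.
  So there is a finite set $I$ of usable $k$ with
  \begin{equation}\label{eq:escape}
    \prod_{k\in I}\left(1-\frac1{a_k}\right)\le2^{-s}.
  \end{equation}
  Let $n_1$ be the last round of the last epoch in $I$.

  \emph{The network.}
  For each $k\in I$, put an \emph{entrance gate} of type $(2,a_k,s+k)$
  in the first half of epoch $k$,
  and a tree of height $H_k$ in the second half.
  Each fits into the $2^{k-1}$ rounds available.
  Every sequence enters the first entrance gate.
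  The upper exit of an entrance gate leads to the root of the tree in the same epoch.
  Its lower exit leads to the next entrance gate;
  a sequence taking the lower exit of the last one \emph{escapes}.
  Thus every sequence is caught, reaches a leaf, or escapes.

  \emph{Proof of (i).}
  Whether a sequence enters a gate is determined by the signs preceding that gate.
  A sequence enters at most one tree,
  and so at most one tree gate of each height $i$.
  By Lemma~\ref{lem:gate}(i), the probability of $Z$ is at most
  $\sum_{k\in I}2^{-s-k}+\sum_{i\ge1}2^{-s-i}\le2^{1-s}$.

  \emph{Proof of (ii).}
  In every gate Reality applies Lemma~\ref{lem:gate}(ii) to the seeds entering it,
  and outside the gates she plays $0$.
  The entrance gate of epoch $k$ sends at most a fraction $1-1/a_k$
  of its seeds to the lower exit.
  By (\ref{eq:escape}), the escaping seeds have measure at most $2^{-s}$.
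  The seeds entering the tree of epoch $k$
  have measure at most $3/a_k\le2^{H_k-1-v_k}$.
  By (\ref{eq:leaf}), those reaching a given leaf of that tree
  have measure strictly less than $2^{-v_k}$.
  But in any play, the signs of a seed up to round $2^{k+1}$
  depend only on its first $v_k$ bits.
  So the set of seeds reaching the leaf
  is a union of cylinders of measure $2^{-v_k}$, and it must be empty.
  Hence every seed that does not escape is caught.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
  If $B_\infty<\infty$, Theorem~\ref{thm:rate} and monotone convergence
  give $\E\ln\sup_n\K_n<\infty$, and Forecaster wins.

  Let $B_\infty=\infty$.
  Using Lemma~\ref{lem:block} repeatedly,
  divide the rounds into consecutive blocks $t=1,2,\ldots$,
  with $s:=2t+1$ and a set $Z_t$ in block $t$.
  The blocks and the sets $Z_t$ depend only on the budget.
  For a string $u$ of signs for an initial part of block $t$,
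  define $V_t(u)\in[0,1]$ by backward induction:
  $V_t$ is the indicator of $Z_t$ on complete strings, and otherwise
  \[
    V_t(u):=\max_{0\le q\le1/2}\bigl(qV_t(u,+1)+(1-q)V_t(u,-1)\bigr).
  \]
  The maximizing values of $q$ define an admissible distribution
  under which $Z_t$ has probability $V_t(\emptyset)$.
  Hence $V_t(\emptyset)\le4^{-t}$.

  Having observed the signs $u$ so far in block $t$, the test plays
  \[
    S(\omega,p):=2^t\bigl(V_t(u,\xi(\omega,p))-V_t(u)\bigr).
  \]
  This is a bet, because $p$ gives probability at most $1/2$ to $\xi(\cdot,p)=+1$.
  The net gain since the beginning of block $t$
  always equals $2^t(V_t(u)-V_t(\emptyset))\ge-2^{-t}$.
  As $\sum_t2^{-t}=1$, the test obeys the restriction on Sceptic.
  If the signs of block $t$ belong to $Z_t$,
  the net gain in that block is at least $2^t-2^{-t}$.

  Reality plays as in Lemma~\ref{lem:block}(ii) in every block.
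  By the Borel--Cantelli lemma, for almost every seed
  the signs belong to $Z_t$ for all but finitely many $t$.
  For these seeds $\K_n\to\infty$.
\end{proof}

With an unlimited supply of randomness,
Theorem~2 of \cite{vovk} and Ville's inequality
bound by $(1+\epsilon)/y$ the probability that Sceptic ever reaches a level $y$.
Our last result shows that, for a prescribed $y$,
a budget with small $B_\infty$ loses almost nothing.
For a horizon $N$ and a constant budget, it also replaces
the $O(\gamma^{-2}N\ln m)$ deterministic forecasters given by sampling
with $O(\gamma^{-1}Nm)$.

\begin{proposition}
  Let $y>1$ and $\epsilon>0$.
  The first item of Theorem~\ref{thm:rate} can be replaced by
  \[
    \lambda\{\K^*_n\ge y\}\le\frac{1+\epsilon}{y}+(m-1)B_n.
  \]
\end{proposition}

\begin{proof}
  Let $\bar\K_n:=y$ if $\K^*_n\ge y$, and $\bar\K_n:=\K_n$ otherwise.
  This is the capital generated by the bets
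  $\bar S_n:=\min(S_n,y-\K_{n-1})$ while $\K^*_{n-1}<y$,
  and $\bar S_n:=0$ afterwards.
  Each of them takes values in an interval of length $y$.
  Apply Lemma~\ref{lem:sparse}, with $\AAA_n$ and $\delta:=\epsilon2^{-n}$,
  to the $2^{b_n}$ bets $\bar S_n^\sigma$, one for each prefix of length $b_n$.
  At most $m-1$ of the resulting measures are not point masses.
  Forecaster picks an arbitrary point in the support of each measure,
  which increases the sum in the lemma by at most $(m-1)y$.
  Hence $\E\bar\K_n\le1+\epsilon+(m-1)yB_n$,
  and Markov's inequality completes the proof.
\end{proof}

\section{Discussion}

The two games measure randomness differently, and their answers differ slightly.
By Corollary~\ref{cor:record}, on a finite outcome space
every test can be passed almost surely
with the first $n$ forecasts having entropy at most $\log_2(1+n(m-1))$.
By Theorem~\ref{thm:threshold}, a hard limit of $\log_2n+O(1)$ fair tosses is too small.

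We have treated the coin game only for finite $\Omega$
and for a Reality who learns nothing about the seed.
We do not know the exact condition on the budget
when the number of outcomes grows with $n$,
or when information about the seed is disclosed at a prescribed rate.

\end{document}
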